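# Matching the Best Feature Subspace in Online Learning without a Growth Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shamir (2015) gave an efficient Minimum Description Length (MDL) mixture whose loss approaches that of gradient descent run on the best subset of $k$ features. That guarantee requires the mixture's own benefit scores to grow fast enough, and its penalty is polynomial in $k$. We remove both limitations for logistic regression. On every data sequence, one filter competes with the realized losses of all $2^k$ runs. With unit-norm examples, bounded logits and learning rate $T^{-1/2}$, its excess loss is $O(\sqrt{dT})$, where $d$ bounds the number of selected features active in one example. This bound does not depend on $k$. Optimal dynamic regret bounds give $\tilde O(k+k^{1/3}T^{2/3})$ for the same problem. We also give variants with amortized time linear in $k$, one of which handles general smooth exp-concave losses. Under the sparse noisy parity assumption, with fractional labels allowed, the order $\sqrt T$ is optimal for polynomial-time learners.

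**Keywords:** Minimum Description Length (MDL), online learning, feature selection, Kalman filter

## 1. Introduction and Overview

An online learner pays for every parameter it estimates, so dropping features can lower its cumulative loss. The MDL principle (Rissanen, 1984) suggests judging a feature set by the total loss incurred while learning with it. Let $\mathcal L(\mathbf s)$ be this loss when a gradient method runs on the features selected by $\mathbf s\in\{0,1\}^k$. A Bayesian mixture over all selectors nearly attains $\min_{\mathbf s}\mathcal L(\mathbf s)$, but it maintains $2^k$ models.

Shamir (2015, Theorem 2) replaced it with a per-feature MDL Mixture (MM). For an optimal selector $\mathbf s^*$ with $m^*$ features and a prior $\alpha$, that theorem states

$$\mathcal L(\mathrm{MM})\le \mathcal L(\mathbf s^*)+\Big\{C_1\frac{\alpha}{1-\alpha}m^*+C_2\frac{1-\alpha}{\alpha}(k-m^*)\Big\}\cdot o\{\mathrm{Regret}(\mathbf s^*)\}. \tag{1}$$

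It assumes a growth condition on the benefit scores that MM itself generates. The proof sketch feeds one common gradient sequence to all subspaces. In the definition of $\mathcal L(\mathbf s)$, however, each subspace generates its own gradients. Handling this feedback is the main difficulty addressed here.

Other tools give partial answers. Learners can be combined coordinate by coordinate on linearized losses (Streeter and McMahan, 2012; Cutkosky, 2019), but this again uses common gradients. Logarithmic static regret (Hazan et al., 2007; Jézéquel et al., 2020) is not enough, since on drifting data a gradient run can beat every fixed vector. Hall and Willett (2013) track a finite family of dynamical models, which here would have exponential size.

The best efficient guarantees we know without a growth condition treat the run as an arbitrary moving comparator. At rate $T^{-1/2}$ its path length is $O(\sqrt T)$. On bounded domains this gives excess loss $O(T^{3/4})$ for convex losses (Zhang et al., 2018). For exp-concave losses it gives $\tilde O(k+k^{1/3}T^{2/3})$ (Li et al., 2026, sharpening Baby and Wang, 2021). These bounds are optimal for arbitrary paths.

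We obtain the rate $\sqrt T$ by using the structure of the path. When a run's gradient agrees with the learner's, the learner can follow its step. When they differ, the curvature of the loss pays for the difference. The table compares the results for unit-norm examples with at most $n$ nonzeros, bounded iterates and rate $T^{-1/2}$.

| Method | Excess over $\mathcal L(\mathbf s^*)$ | Amortized time | Scope |
|---|---|---|---|
| Complete mixture | $O(m^*\log k)$ | exponential | logistic |
| MM | see (1) | linear in $k$ | growth condition |
| Dynamic regret | $\tilde O(k+k^{1/3}T^{2/3})$ | $\mathrm{poly}(k)$ | exp-concave |
| Theorem 1 | $O(\sqrt{\min(m^*,n)\,T})$ | $O(k^2)$ | logistic |
| Theorem 3 | the same, in expectation | $O(nk)$ | logistic |
| Theorem 4, any $M\le T$ | $O(M\sqrt{kT})$ | $O(k+k^2/M)$ | smooth exp-concave |
| Theorem 5 (conditional) | $\Omega(\sqrt T)$ | any polynomial | logistic, fractional labels |

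Several ingredients are borrowed. The link between gradient methods and Kalman filters is classical (Ljung and Gunnarsson, 1990), and Vaits et al. (2013) analyze such filters under drift. Our curvature bound and prediction rule follow Jézéquel et al. (2020). The log-determinant argument follows Hazan et al. (2007), and a covariance floor appears in Li et al. (2026). Calandriello et al. (2017) sample second-order updates by leverage. What is new is the comparison with all gradient runs through one potential (Lemma 6), and the resulting rates.

**Paper Outline:** Section 2 defines the benchmark. Section 3 gives the filter and Section 4 its faster variants. Section 5 states the loss bounds and Section 6 the lower bound. All proofs are in the appendices.

## 2. Problem Formulation, Background, and Notation

In round $t=1,\dots,T$ the learner sees $\mathbf a_t\in\mathbb R^k$, predicts a logit $z_t$, and receives a label $y_t\in[0,1]$. Its loss is $\ell(z_t,y_t)$, where
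$$\ell(z,y)=\log(1+e^z)-yz .$$
Let $\sigma(z)=1/(1+e^{-z})$. We write $\mathcal L(\cdot)$ for cumulative loss. No statistical assumption is made.

The learning rates form positive diagonal matrices $H_1\succeq\dots\succeq H_T$, with $H_t$ known in round $t$. A *run* is a sequence

$$\mathbf x_1=\mathbf 0,\qquad \mathbf x_{t+1}=\mathbf x_t-\big(\sigma(\mathbf a_t\cdot\mathbf x_t)-y_t\big)P_t\mathbf a_t, \tag{2}$$

where the $P_t$ are diagonal and non-increasing, with $0\preceq P_t\preceq H_t$. The choice $P_t=\mathrm{Diag}(\mathbf s)H_t$ defines $\mathbf x_t^{(\mathbf s)}$ and $\mathcal L(\mathbf s)$. This is unconstrained linearized FTRL-Proximal without an $L_1$ term (McMahan, 2011), restricted to $\mathbf s$. General runs also allow smaller rates chosen in hindsight, and features frozen at arbitrary times.

For $d,b\ge1$, a *$(d,b)$-run* satisfies $\|P_t\mathbf a_t\|_0\le d$ and $1+|\mathbf a_t\cdot\mathbf x_t|\le b$ for all $t$. Let $d_{\mathbf s}$ and $b_{\mathbf s}$ be the smallest such values for selector $\mathbf s$. In particular, $d_{\mathbf s}\le\max(1,\|\mathbf s\|_0)$. Our bounds use

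$$v_t=\mathbf a_t^\top H_t\mathbf a_t,\qquad V=\sum_{t=1}^T v_t,\qquad \Lambda=\log\frac{\det H_1}{\det H_T},\qquad W=\Lambda+\frac12\sqrt{\frac db}\,V .$$

Running times count operations on real numbers.

## 3. The Envelope Filter Algorithm

All our algorithms keep a vector $\mathbf w$ and a matrix $\Sigma\succ0$, and share one update. Its inputs are a vector $\mathbf a$, scalars $z$, $r$ and $\kappa\ge0$, a floor $\Gamma\succ0$, and a noise matrix $Q\succeq0$. With $q=\mathbf a^\top\Sigma\mathbf a$, the update is

$$\begin{aligned}\mathbf w^+&=\mathbf w-\frac{r+\kappa(\mathbf a\cdot\mathbf w-z)}{1+\kappa q}\,\Sigma\mathbf a,\\ \Sigma^+&=\Sigma-\frac{\kappa\,\Sigma\mathbf a\mathbf a^\top\Sigma}{1+\kappa q}+\frac{\kappa\,\Gamma\mathbf a\mathbf a^\top\Gamma}{1+\kappa\,\mathbf a^\top\Gamma\mathbf a}+Q .\end{aligned} \tag{3}$$

**Algorithm 1: Envelope Filter (EF), with parameters $d,b$**

1. Set $\gamma=4\sqrt{bd}$, $\Gamma_t=\gamma H_t$, $\mathbf w_1=\mathbf 0$ and $\Sigma_1=\Gamma_1$. Repeat Steps 2–6 for $t=1,2,\dots$
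2. Observe $\mathbf a_t$ and compute $q_t=\mathbf a_t^\top\Sigma_t\mathbf a_t$.
3. Play the unique solution $z_t$ of $z+q_t(\sigma(z)-\frac12)=\mathbf a_t\cdot\mathbf w_t$.
4. Observe $y_t$. Set $r_t=\sigma(z_t)-y_t$ and $h_t=\sigma'(z_t)$.
5. Set $\kappa_t=h_t/(4b)$.
6. Apply (3) with $Q_t=(\frac12+2\kappa_t)\,d\,\mathrm{Diag}(H_t\mathbf a_t)^2$.

Step 6 takes the place of the mixture over subspaces. As motivation, gradient descent on the square loss with rate matrix $P$ is a Kalman filter whose process noise is proportional to $P\mathbf a\mathbf a^\top P$. By Cauchy–Schwarz, these matrices have a common envelope over all $(d,b)$-runs:

$$P_t\mathbf a_t\mathbf a_t^\top P_t\preceq d\,\mathrm{Diag}(H_t\mathbf a_t)^2. \tag{4}$$

Step 3 shrinks the logit toward zero, which avoids a factor exponential in $b$. We count this monotone scalar equation as one operation. It can be solved by bisection, and by Lemma 6 a residual of $1/T$ per round adds at most $1$ to the bounds.

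## 4. Variants with Time Linear in the Number of Features

### 4.1 Sampled Envelope Filter

When $\kappa_t=0$, update (3) changes only the diagonal of $\Sigma_t$. The first variant makes this the usual case.

**Algorithm 2: Sampled Envelope Filter (SEF).** Run Algorithm 1 with the following Step 5. Let $\chi_t=h_tq_t/(4b)$ and $\pi_t=\chi_t/(1+\chi_t)$. With probability $\pi_t$, set $\kappa_t=h_t/(4b\pi_t)$. Otherwise set $\kappa_t=0$.

### 4.2 Block Envelope Filter

The second variant handles dense gradients and more general losses. Let each $f_t$ be convex and smooth on $\mathbb R^k$. On the origin-centered ball of radius $2R$, let it be exp-concave with gradient norm at most $G$. The smoothness and exp-concavity parameters are fixed.

There is then a constant $c>0$ such that, for $\mathbf x,\mathbf w$ in this ball and $\mathbf g=\nabla f_t(\mathbf w)$,

$$f_t(\mathbf x)-f_t(\mathbf w)-\mathbf g\cdot(\mathbf x-\mathbf w)\ge c\max\big\{(\mathbf g\cdot(\mathbf x-\mathbf w))^2,\ \|\nabla f_t(\mathbf x)-\mathbf g\|^2\big\}. \tag{5}$$

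The two bounds are Lemma 3 of Hazan et al. (2007) and Theorem 2.1.5 of Nesterov (2004). We take $c\le\min\{1/(36GR),R/(9G)\}$. The runs are now $\mathbf x_{t+1}=\mathbf x_t-\eta\,\mathrm{Diag}(\mathbf s)\nabla f_t(\mathbf x_t)$, with $\mathbf x_1=\mathbf 0$.

**Algorithm 3: Block Envelope Filter (BEF), with block length $M\le T$**

1. Set $\mathbf w=\mathbf 0$, $\Sigma=\Gamma=\sqrt k\,\eta I$, $\kappa=c/(4M)$ and $Q=(c^{-1}+2cG^2)\eta^2MI$.
2. In round $t$, if $\|\mathbf w\|\le2R$, play $\mathbf w$ and record $\mathbf g_t=\nabla f_t(\mathbf w)$. Otherwise play $\mathbf 0$ and record $\mathbf g_t=4GR\,\mathbf w/\|\mathbf w\|^2$.
3. After each block, apply (3) with $\mathbf a$ the sum of the block's $\mathbf g_t$, $r=1$ and $z=\mathbf a\cdot\mathbf w$.

## 5. Analysis and Loss Bounds

### 5.1 Loss for the Envelope Filter

The main result is proved in Appendix A.

**Theorem 1** *For every data sequence and every $(d,b)$-run,*
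$$\mathcal L(\mathrm{EF})\le\mathcal L(\mathrm{run})+\sqrt{bd}\,V+2b\Lambda .$$
*In particular, if $\|\mathbf a_t\|_2\le1$ and $H_t=T^{-1/2}I$, then $\mathcal L(\mathrm{EF})\le\mathcal L(\mathbf s)+\sqrt{bdT}$ for every $\mathbf s$ with $d_{\mathbf s}\le d$ and $b_{\mathbf s}\le b$.*

The term $\Lambda$ vanishes for constant rates. It equals $\frac k2\log T$ for $H_t=t^{-1/2}I$. Neither $d$ nor $b$ has to be known.

**Corollary 2** *Suppose $\|\mathbf a_t\|_2\le1$ and $H_1\preceq I$. Let $K=(1+\lceil\log_2k\rceil)(1+\lceil\log_2T\rceil)$. A mixture of $K$ copies of EF has, on every sequence, loss at most*
$$\min_{\mathbf s\in\{0,1\}^k}\Big\{\mathcal L(\mathbf s)+2\sqrt{b_{\mathbf s}d_{\mathbf s}}\,V+4b_{\mathbf s}\Lambda\Big\}+\log K .$$

To compare with (1), note that the braces there are at least $2\sqrt{C_1C_2m^*(k-m^*)}$ for every prior. Take unit-norm examples, rate $T^{-1/2}$ and $m^*\ge1$. Theorem 1 gives a penalty of at most $\sqrt{bm^*T}$, so $\sqrt b$ replaces the factor $\sqrt{k-m^*}$. If $\mathrm{Regret}(\mathbf s^*)=\Omega(\sqrt T)$ and $b=o(k-m^*)$, then EF satisfies a bound of the form (1) with no growth condition.

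For fixed $k$, our penalty is $O(\sqrt T)$ rather than the conditional $o(\mathrm{Regret}(\mathbf s^*))$ of (1). Mixing EF with MM keeps both guarantees at cost $\log2$. Section 6 shows that, under a hardness assumption, $o(\sqrt T)$ cannot hold uniformly in $k$.

### 5.2 Loss for the Sampled Envelope Filter

**Theorem 3** *For every fixed data sequence and every $(d,b)$-run,*
$$\mathbb E\,\mathcal L(\mathrm{SEF})\le\mathcal L(\mathrm{run})+\tfrac32\sqrt{bd}\,V+3b\Lambda .$$
*If $\|\mathbf a_t\|_0\le n$ for some $n\ge1$, the expected total time is $O(k(nT+W^2))$.*

With unit-norm examples, a constant rate at most $T^{-1/2}$ and $d\le n$, we have $W^2\le nT$. The amortized time is then $O(nk)$. The proof is in Appendix B.

### 5.3 Loss for the Block Envelope Filter

**Theorem 4** *In the setting of Section 4.2, every selector whose run stays in the ball of radius $R$ satisfies*
$$\mathcal L(\mathrm{BEF})\le\mathcal L(\mathbf s)+O(M\sqrt k\,\eta T).$$
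*The constant depends only on $c,G,R$. Each round takes at most one gradient and $O(k+k^2/M)$ amortized time.*

At $\eta=T^{-1/2}$, the choice $M=1$ gives $O(\sqrt{kT})$. The choice $M=k\le T$ gives $O(k^{3/2}\sqrt T)$ in $O(k)$ time per round. The proof is in Appendix C.

## 6. The Gap between Efficient Learners and the Complete Mixture

The penalty of the complete mixture does not grow with $T$. We show that efficient learners cannot match it, under a standard assumption that originates with Feige (2002) and Alekhnovich (2003).

**Assumption (sparse noisy parity).** For every integer $C\ge1$ there are $d$ and $\rho\in(0,\frac12)$ with the following property. Consider $n^C$ pairs $(S,\beta)$, where the sets $S$ are independent uniform $d$-subsets of $\{1,\dots,n\}$.

- In the *null* case, the signs $\beta$ are independent and uniform.
- In the *planted* case, one uniform $\mathbf s\in\{0,1\}^n$ is drawn. Each $\beta$ equals $(-1)^{\sum_{i\in S}s_i}$, flipped independently with probability $\rho$.

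No randomized polynomial-time test distinguishes the two cases with advantage $\frac12$ for infinitely many $n$.

**Theorem 5** *Under this assumption, fix an integer $C\ge1$ and $\omega\in[\frac12,1)$. Set $k=n+1$, $T=n^C$ and $H_t=\eta I$ with $\eta=T^{-\omega}$. There are constants $d$ and $c>0$ such that the following holds for every randomized polynomial-time learner $\mathcal A$ and all large $n$. Some sequence with $\|\mathbf a_t\|_2\le1$, $\|\mathbf a_t\|_0\le d+1$ and $y_t\in[0,1]$, and some selector with $b_{\mathbf s}\le4$, satisfy*
$$\mathbb E\,\mathcal L(\mathcal A)\ge\mathcal L(\mathbf s)+c\,\eta T .$$

On this class, Theorem 1 gives excess loss at most $2\sqrt{d+1}\,\eta T$. The optimal polynomial-time excess loss is therefore $\Theta(\eta T)$, with no logarithmic gap. The complete mixture pays at most $k\log2=O(T^{1/C})$. Taking $C$ large rules out every efficient guarantee of the form $\mathrm{poly}(k)+o(\sqrt T)$ or $\mathrm{poly}(k)\,T^{1/2-\epsilon}$ at rate $T^{-1/2}$. The proof is in Appendix D.

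## 7. Conclusions

A single filter can stand in for the exponential mixture over feature subspaces, with no condition on benefit scores. For logistic regression with constant rates, its penalty is independent of the total number of features. Its order in $T$ is conditionally optimal among efficient learners.

The results have limits. The filters use up to $O(k^2)$ memory and do not output sparse models. The analysis needs a curved loss, and does not cover base algorithms with projections or $L_1$ terms. We do not know whether the factor $\sqrt{bd}$ is necessary, or whether Theorem 5 holds with binary labels.

## Appendix A - Proofs of Theorem 1 and Corollary 2

For a symmetric matrix $X$, define
$$\Phi(\mathbf e,X)=\sup_{\boldsymbol\theta}\big\{\boldsymbol\theta\cdot\mathbf e-\tfrac12\boldsymbol\theta^\top X\boldsymbol\theta\big\}.$$
This function is nonnegative and non-increasing in $X$. It equals $\frac12\mathbf e^\top X^{-1}\mathbf e$ when $X\succ0$. Our potential is $\Phi(\mathbf w-\mathbf x,\Sigma-P)$. Subtracting the run's rate matrix $P$ absorbs the part of its step that is driven by the learner's gradient.

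**Lemma 6** *Consider update (3). Let $P,Q'\succeq0$ satisfy $Q\succeq2\kappa P\mathbf a\mathbf a^\top P+Q'$. For any $\mathbf x,\mathbf u$, put $\mathbf x^+=\mathbf x-rP\mathbf a-\mathbf u$, $\Delta=\mathbf a\cdot\mathbf x-z$ and $\nu=\mathbf a\cdot\mathbf w-z$. Then*
$$\Phi(\mathbf w^+-\mathbf x^+,\Sigma^+-P)\le\Phi(\mathbf w-\mathbf x,\Sigma-P)+\Phi(\mathbf u,Q')+r\Delta+\kappa\Delta^2+\frac{qr^2-2r\nu}{2(1+\kappa q)} .$$

**Proof.** Let $F$ and $F^+$ be the functions of $\boldsymbol\theta$ maximized in the old and new potentials. Fix $\boldsymbol\theta$, and put $A=\boldsymbol\theta^\top\Sigma\mathbf a$ and $A'=\boldsymbol\theta^\top P\mathbf a$. Define
$$\lambda=\frac{\kappa}{1+\kappa q},\qquad \rho=\frac{r+\kappa\nu}{1+\kappa q},\qquad \xi=\frac{\nu-qr-A}{1+\kappa q},\qquad \tau=r+\kappa\xi=\rho-\lambda A .$$
Dropping the positive semidefinite $\Gamma$ term in (3) gives
$$F^+(\boldsymbol\theta)\le F(\boldsymbol\theta)+\Phi(\mathbf u,Q')-\rho A+rA'+\tfrac12\lambda A^2-\kappa A'^2 .$$
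Since $\mathbf a^\top P\mathbf a\ge0$,
$$F(\boldsymbol\theta+\tau\mathbf a)\ge F(\boldsymbol\theta)+\tau(\nu-\Delta-A+A')-\tfrac12\tau^2q .$$
Hence $F^+(\boldsymbol\theta)-F(\boldsymbol\theta+\tau\mathbf a)-\Phi(\mathbf u,Q')$ is at most
$$\big[-\tfrac12\lambda A^2-\tau\nu+\tfrac12\tau^2q\big]+r\Delta+\kappa\xi\Delta-\kappa\xi A'-\kappa A'^2 .$$
Substitute $A=\nu-qr-(1+\kappa q)\xi$ and $\tau=r+\kappa\xi$ into the bracket. Its terms linear in $\xi$ cancel, and it equals
$$\frac{qr^2-2r\nu-\kappa\nu^2}{2(1+\kappa q)}-\frac{\kappa\xi^2}{2}.$$
Now use $\xi\Delta\le\Delta^2+\xi^2/4$ and $-\xi A'\le A'^2+\xi^2/4$. Bound $F(\boldsymbol\theta+\tau\mathbf a)$ by its supremum, and take the supremum over $\boldsymbol\theta$. □

**Lemma 7** *Apply (3) for $T$ steps with floors $\Gamma_1\succeq\dots\succeq\Gamma_T\succ0$, starting from $\Sigma_1=\Gamma_1$. Then $\Sigma_{t+1}\succeq\Gamma_t$ for all $t$, and*
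$$\sum_t\log(1+\kappa_tq_t)\le\log\frac{\det\Gamma_1}{\det\Gamma_T}+\sum_t\big[\kappa_t\mathbf a_t^\top\Gamma_t\mathbf a_t+\mathrm{tr}(\Gamma_t^{-1}Q_t)\big].$$

**Proof.** Consider one step with $\Sigma\succeq\Gamma$. Write $X^-=(X^{-1}+\kappa\mathbf a\mathbf a^\top)^{-1}$. By the Sherman–Morrison formula, $\Sigma^+=\Sigma^-+E$ with $E=\Gamma-\Gamma^-+Q\succeq0$. Since $\Sigma^-\succeq\Gamma^-$, we get $\Sigma^+\succeq\Gamma$. The first claim follows by induction.

The function $\log\det(X+E)-\log\det X=\log\det(I+E^{1/2}X^{-1}E^{1/2})$ is non-increasing in $X$. Therefore
$$\log\frac{\det\Sigma^+}{\det\Sigma}+\log(1+\kappa q)=\log\frac{\det\Sigma^+}{\det\Sigma^-}\le\log\frac{\det(\Gamma+Q)}{\det\Gamma^-}\le\mathrm{tr}(\Gamma^{-1}Q)+\kappa\,\mathbf a^\top\Gamma\mathbf a .$$
Sum over the steps and use $\Sigma_{T+1}\succeq\Gamma_T$. □

**Proof of Theorem 1.** We first allow arbitrary $\kappa_t\ge0$, so that the argument also covers Algorithm 2. Fix a round and omit its index. Put
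$$z'=\mathbf a\cdot\mathbf x,\qquad \Delta=z'-z,\qquad \delta=\sigma(z')-\sigma(z),\qquad D=\ell(z',y)-\ell(z,y)-r\Delta .$$
We claim that
$$D\ge2\delta^2\qquad\text{and}\qquad D\ge\frac{h\Delta^2}{2b}. \tag{6}$$

The first inequality is Pinsker's, since $D$ is the relative entropy between the Bernoulli laws with means $\sigma(z)$ and $\sigma(z')$.

The second is Lemma 5 of Jézéquel et al. (2020), and we include a proof. Write $D=\int_z^{z'}\sigma'(\zeta)(z'-\zeta)\,d\zeta$. If $|z|\ge b-1$, then $\sigma'\ge h$ on the interval of integration, so $D\ge h\Delta^2/2$. Otherwise $|\Delta|\le2b-2$, and $\sigma'(\zeta)\ge he^{-|\zeta-z|}$ gives
$$D\ge h\big(e^{-|\Delta|}+|\Delta|-1\big)\ge\frac{h\Delta^2}{2+|\Delta|}\ge\frac{h\Delta^2}{2b}.$$

By (2) and (4), Lemma 6 applies with $\mathbf u=\delta P\mathbf a$ and $Q'=\frac12P\mathbf a\mathbf a^\top P$. Here $\Phi(\mathbf u,Q')\le\delta^2$. With $p=\sigma(z)$, Step 3 gives $\nu=q(p-\frac12)$, so
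$$qr^2-2r\nu=q\,[\,p(1-p)-y(1-y)\,]\le qh .$$

Let $\Phi_t=\Phi(\mathbf w_t-\mathbf x_t,\Sigma_t-P_t)$, with $P_{T+1}=P_T$. Replacing $P_t$ by the smaller $P_{t+1}$ cannot increase the potential. Thus
$$\ell(z,y)-\ell(z',y)+\Phi_{t+1}-\Phi_t\le-D+\delta^2+\kappa\Delta^2+\frac{qh}{2(1+\kappa q)} .$$
By (6), $D\ge\delta^2+h\Delta^2/(4b)$. Summing over rounds, with $\Phi_1=0$ and $\Phi_{T+1}\ge0$, gives
$$\mathcal L(\text{learner})-\mathcal L(\text{run})\le\sum_t\Big(\kappa_t-\frac{h_t}{4b}\Big)\Delta_t^2+\sum_t\frac{q_th_t}{2(1+\kappa_tq_t)} . \tag{7}$$

Next, $\mathrm{tr}(\Gamma_t^{-1}Q_t)=(\frac12+2\kappa_t)d\,v_t/\gamma$ and $2d/\gamma\le\gamma/8$. With $X_t=\gamma\kappa_tv_t$, Lemma 7 gives
$$\sum_t\log(1+\kappa_tq_t)\le\Lambda+\frac18\sqrt{\frac db}\,V+\frac98\sum_tX_t . \tag{8}$$

In Algorithm 1, $\kappa_t=h_t/(4b)\le1/(16b)$. Hence $X_t\le\frac14\sqrt{d/b}\,v_t$, and the right side of (8) is at most $W$. The first sum in (7) vanishes. The second equals
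$$2b\sum_t\frac{\kappa_tq_t}{1+\kappa_tq_t}\le2b\sum_t\log(1+\kappa_tq_t)\le2bW=\sqrt{bd}\,V+2b\Lambda .\qquad\square$$

**Proof of Corollary 2.** Each step of (2) has norm at most $1$, so $b_{\mathbf s}\le T$. Also $d_{\mathbf s}\le k$. Run one copy for each pair of powers of two $(d,b)$ with $1\le d<2k$ and $1\le b<2T$. Average their predicted probabilities with weights proportional to $e^{-\text{past loss}}$. Since $p\mapsto p^y(1-p)^{1-y}$ is concave, this mixture loses at most $\log K$ more than any copy. Apply Theorem 1 to the copy with $d\in[d_{\mathbf s},2d_{\mathbf s})$ and $b\in[b_{\mathbf s},2b_{\mathbf s})$. □

## Appendix B - Proof of Theorem 3

Rounds with $\mathbf a_t=\mathbf 0$ contribute nothing, so we ignore them. Let $\mathbb E_t$ denote expectation over the coin of round $t$, given the past.

**Loss.** We have $\mathbb E_t\kappa_t=h_t/(4b)$, and $\Delta_t$ does not depend on this coin. So the first sum in (7) has mean zero, and the right side of (8) has mean at most $W$.

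In a sampled round, $1+\kappa_tq_t=2+\chi_t$. Also $\log(2+\chi)\ge\log2+\chi/(2+\chi)$. Hence
$$\mathbb E_t\frac{q_th_t}{2(1+\kappa_tq_t)}=2b\pi_t\Big(1+\frac{\chi_t}{2+\chi_t}\Big)\le\frac{2b}{\log2}\,\mathbb E_t\log(1+\kappa_tq_t).$$
The expected excess loss is at most $2bW/\log2\le3bW$, as claimed.

**Time.** Let $N$ be the number of sampled rounds. By (8), $N\log2\le W+\frac98\sum_tX_t$. In a sampled round $\kappa_t=h_t/(4b)+1/q_t$, and $q_t\ge\gamma v_t$ by Lemma 7. Thus $0\le X_t\le W+1$. Since $\sum_t\mathbb E_tX_t\le W$ always holds, expanding the square gives
$$\mathbb E\Big(\sum_tX_t\Big)^2\le(W+1)W+2W^2 .$$
Therefore $\mathbb EN^2=O(1+W^2)$.

Store $\Sigma_t$ as a diagonal matrix plus a list of $j\le2N$ weighted rank-one terms. Store $\mathbf w_t$ as an explicit vector plus a combination of the listed vectors. Each round then costs $O(n(j+1))$. A sampled round costs a further $O(k(j+1))$ to form $\Sigma_t\mathbf a_t$.

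If $j$ reaches $k$, switch to a dense matrix at cost $O(k^3)=O(kN^2)$. After that, ordinary rounds cost $O(nk)$ and sampled rounds cost $O(k^2)=O(kN)$. The total is $O(nkT+kN^2)$. □

## Appendix C - Proof of Theorem 4

Let $\hat{\mathbf w}_t$ be the point played, and define
$$D_t=\mathbf g_t\cdot(\mathbf w-\mathbf x_t)-f_t(\hat{\mathbf w}_t)+f_t(\mathbf x_t).$$
In every round,
$$\|\mathbf g_t\|\le2G,\qquad D_t\ge c\max\big\{(\mathbf g_t\cdot(\mathbf w-\mathbf x_t))^2,\ \|\nabla f_t(\mathbf x_t)-\mathbf g_t\|^2\big\}. \tag{9}$$
For $\|\mathbf w\|\le2R$ this is (5). Otherwise $\mathbf g_t\cdot(\mathbf w-\mathbf x_t)\in[2GR,6GR]$ and $f_t(\mathbf 0)-f_t(\mathbf x_t)\le GR$. Then $D_t\ge GR$, and (9) follows from the choice of $c$.

Fix a block. Let $\mathbf x$ be the run's state at its start, $D$ the sum of its $D_t$, and $\Delta=\mathbf a\cdot(\mathbf x-\mathbf w)$. Within the block, $\|\mathbf x_t-\mathbf x\|\le\min\{2R,\eta GM\}$. The block's excess loss is therefore at most $-\Delta-D+O(\eta M^2)$. By Cauchy–Schwarz and (9),
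$$\kappa\Delta^2\le\frac c4\sum_t(\mathbf g_t\cdot(\mathbf x-\mathbf w))^2\le\frac D2+O(\eta M^2).$$

Apply Lemma 6 with
$$P=\eta\,\mathrm{Diag}(\mathbf s),\qquad \mathbf u=P\sum_t(\nabla f_t(\mathbf x_t)-\mathbf g_t),\qquad Q'=c^{-1}\eta^2MI .$$
Its hypothesis holds because $\|\mathbf a\|\le2GM$. Also $\nu=0$, and (9) gives $\Phi(\mathbf u,Q')\le D/2$. So the block's excess loss plus the change in potential is at most
$$\frac1{2\kappa}\log(1+\kappa q)+O(\eta M^2).$$

In each block, $\kappa\,\mathbf a^\top\Gamma\mathbf a+\mathrm{tr}(\Gamma^{-1}Q)=O(\sqrt k\,\eta M)$, and $1/\kappa=O(M)$. Sum over the at most $2T/M$ blocks and apply Lemma 7 to get the loss bound. Each round costs $O(k)$, and each block needs one update of cost $O(k^2)$. □

## Appendix D - Proof of Theorem 5

The run on the secret selector will compute a small offset that correlates with a parity. The offset yields a gain linear in its size, at a quadratic cost. The final distinguishing test follows the pattern of Assos et al. (2026).

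**Construction.** Take $d,\rho$ from the assumption. Index the features by $0,\dots,n$, with unit vectors $\mathbf e_i$, and extend the secret by $s_0=1$. The constants $\theta\le1/(d+4)$ and $\lambda\le\frac12$ are chosen below, in that order. Let $h_0=\sigma'(3)$, and choose $K$ with $e^{-Kh_0/(d+1)}\le\theta/2$. Put
$$\varepsilon=\lambda\sqrt\eta,\qquad M=\lceil K/\eta\rceil,\qquad N=\lfloor\theta/\eta\rfloor .$$

We build $J=\lfloor T/((d+2)M+N)\rfloor=\Theta(\eta T)$ blocks, and maintain a number $u$ that starts at $0$. If $|u|>1$ at the start of a block, the construction *aborts*. All unused rounds have $\mathbf a=\mathbf 0$ and $y=\frac12$. Each block uses a fresh pair $(S,\beta)$ and has three phases.

1. *Write.* For $M$ rounds, present $\mathbf a=(\mathbf e_0+\sum_{i\in S}\mathbf e_i)/\sqrt{d+1}$ and $y=\sigma((u+\varepsilon)/\sqrt{d+1})$.
2. *Read.* Draw two independent candidate label strings of length $N$. Each starts from $u_1=u$ and follows
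$$y_j\sim\mathrm{Bernoulli}(\sigma(u_j)),\qquad u_{j+1}=u_j+\eta(y_j-\sigma(u_j)).$$
A string's score is $Z=\sum_j(y_j-\sigma(u_j))$. Rank the candidates by score, breaking ties by index. With $\mathbf a=\mathbf e_0$, present the higher one if $\beta=1$ and the lower one otherwise. Replace $u$ by that string's $u_{N+1}$.
3. *Erase.* Present $(\mathbf e_0,\sigma(u))$ for $M$ rounds. Then, for each $i\in S$, present $(\mathbf e_i,\frac12)$ for $M$ rounds.

The *reference predictor* predicts $\sigma(u_j)$ in read rounds and the label itself in all other rounds. Let $\mathcal L_0$ be its loss. Both the sequence and $\mathcal L_0$ are computed without knowing $\mathbf s$. The recursions are nonexpansive, so $O(\log T)$ bits of precision suffice.

**State of the run.** Write $\mathbf x$ for the state of the run on $\mathbf s$. We show by induction that $\|\mathbf x-u\mathbf e_0\|_\infty\le\theta\varepsilon$ at the start of every block.

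Suppose a fixed example $(\mathbf a,\sigma(z^*))$ is repeated. Each round multiplies $\mathbf a\cdot\mathbf x-z^*$ by $1-\eta\|\mathrm{Diag}(\mathbf s)\mathbf a\|^2\sigma'(\zeta)\in[0,1]$, for an intermediate logit $\zeta$. Since $|u_j|\le1+\eta N\le2$, all initial and target logits below lie in $[-3,3]$. So $M$ rounds multiply the error by at most $\theta/2$ whenever $\mathbf a$ contains a selected feature. Unselected coordinates stay at zero.

Let $m=\sum_{i\in S}s_i$. In the write phase, the quantity $x_0-u+\sum_{i\in S}x_i-\varepsilon$ starts within $(d+1)\theta\varepsilon$ of $-\varepsilon$ and ends within $\theta\varepsilon$ of zero. The $1+m$ selected coordinates of $S\cup\{0\}$ move equally. Each therefore moves by $\varepsilon/(1+m)$, up to an error of $(d+2)\theta\varepsilon$. At the end of the phase, $\|\mathbf x-u\mathbf e_0\|_\infty\le2\varepsilon$.

In the read phase, the offset $\delta_j=x_0-u_j$ is multiplied in each round by a factor in $[1-\eta/4,1]$. Thus, for either candidate,
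$$|\delta_j|\le2\varepsilon,\qquad\Big|\delta_j-\frac{\varepsilon}{1+m}\Big|\le(d+4)\theta\varepsilon . \tag{10}$$

The erase phase restores the induction hypothesis. Throughout the block, the run's logit is within $2\varepsilon$ of the reference logit. In particular, $b_{\mathbf s}\le4$.

**Gain in the planted case.** We use $\ell(z+\delta,y)\le\ell(z,y)+\delta(\sigma(z)-y)+\delta^2/8$. The linear term vanishes outside the read phase. The run's gain over the reference in one block is therefore at least
$$U-C_0\lambda^2,\qquad U=\sum_j\delta_j(y_j-\sigma(u_j)),$$
where $C_0$ depends only on $d$ and $\theta$.

With probability $1-o(1)$, $|\sum_{i\ge1}s_i-n/2|\le n^{2/3}$. Condition on such a secret and on all earlier blocks. The law of $m$ tends uniformly to $\mathrm{Binomial}(d,\frac12)$, so
$$\mathbb E\frac{\beta}{1+m}\longrightarrow\frac{1-2\rho}{2^d}\sum_{i=0}^d\binom di\frac{(-1)^i}{i+1}=\frac{1-2\rho}{2^d(d+1)}>0 .$$

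The candidate scores $Z^1,Z^2$ are independent of each other and of $(S,\beta)$. Each is a sum of $N$ martingale differences bounded by $1$, with conditional variances at least $h_0$. Its second moment is at least $h_0N$, and its fourth is $O(N^2)$ by Azuma's inequality. Jensen's and Hölder's inequalities give
$$\mathbb E|Z^1-Z^2|\ge\mathbb E|Z^1|=\Omega(\sqrt N).$$
The presented score is $Z=\frac12(Z^1+Z^2)+\frac\beta2|Z^1-Z^2|$. Hence $\mathbb E[Z/(1+m)]\ge c_1\sqrt N$ for large $n$, where $c_1>0$ depends only on $d$ and $\rho$.

For each candidate separately, $U-\varepsilon Z/(1+m)$ is a martingale sum given $S$. By (10), its second moment is at most $(d+4)^2\theta^2\varepsilon^2N/4$. Bounding the presented candidate's absolute error by the sum over both candidates gives
$$\mathbb EU\ge\big(c_1-(d+4)\theta\big)\varepsilon\sqrt N .$$
The same reasoning gives $\mathbb EU^2\le2\varepsilon^2N\le2$.

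Choose $\theta$ with $(d+4)\theta\le\min\{1,c_1/2\}$. Then $\mathbb EU\ge c_1\lambda\sqrt\theta/4$ for large $n$. Choose $\lambda$ so small that
$$2c_2:=c_1\lambda\sqrt\theta/4-C_0\lambda^2>0 .$$
Apply Chebyshev's inequality to the sum of the conditionally centered variables $U$, stopped at an abort. With probability $1-o(1)$, either the construction aborts or
$$\mathcal L(\mathbf s)\le\mathcal L_0-c_2J . \tag{11}$$

**The test.** Build the sequence and run $T^2$ independent copies of $\mathcal A$ on it. Accept if the construction aborts, or if some copy has loss at most $\mathcal L_0-3\log T$.

In the null case, the presented candidate is a uniform choice between the two. So each read label is $\mathrm{Bernoulli}(\sigma(u_j))$ given the observed past. Then $u$ is a martingale with variance at most $\eta^2T/4\le\frac14$. By Kolmogorov's inequality, the construction aborts with probability at most $\frac14$.

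For each copy, $e^{\mathcal L_0-\mathcal L(\mathcal A)}$ has null expectation at most $1$. Indeed, read rounds contribute likelihood ratios, and all other rounds contribute factors at most $1$. By Markov's inequality and a union bound, the test accepts with probability at most $\frac14+\frac1T$.

Now suppose that, for infinitely many $n$, we have $\mathbb E\mathcal L(\mathcal A)\le\mathcal L(\mathbf s)+c_2J/2$ for all sequences and selectors allowed in the theorem. Consider a planted sequence satisfying (11). On it,
$$\mathbb E\mathcal L(\mathcal A)\le\mathcal L_0-c_2J/2=O(T).$$
Losses are nonnegative, so by Markov's inequality each copy has loss at most its mean plus $1$ with probability $\Omega(1/T)$. With probability $1-o(1)$, at least one copy does. Since $J/\log T\to\infty$, the test then accepts.

The test thus has advantage at least $\frac34-o(1)$ for infinitely many $n$, contradicting the assumption. As $J=\Theta(\eta T)$, the theorem follows. □
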